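\documentclass[a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}

\title{Hidden Convexity and an Exact Convergence Condition for a Newton Method in Islanded DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power-voltage droop destroys the convexity on which the exact theory of the power flow in dc grids is based. This paper shows that convexity is recovered in the variables $x_i=\exp(v_i^2/2\sigma^2)$, on any voltage band whose limits have ratio less than $\sqrt3$. No other smooth change of variable common to all nodes does this for every grid, and $\sqrt3$ cannot be increased. A Newton method in these variables, started from a flat profile above the band, converges to a point of the band if and only if the band contains a stable or marginally stable operating point. This holds for any topology, droop gains and mix of generation and load, in island or master-slave operation. If the grid has a loading margin $\eta$, accuracy $\varepsilon$ is reached after $O(\log\frac2\eta\,\log\frac{2}{\eta\varepsilon})$ linear solves, independently of the size and parameters of the grid. The convergence results extend to lossless radial ac microgrids with conventional droop, voltage-independent active powers and no capacitive shunts; there the iteration bound assumes line angles of at most $60^\circ$.
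\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} microgrid that loses its master terminal relies on droop control to hold its voltage. Its stationary state then solves a non-linear system, which may have no solution inside the admissible voltage band, or several. A power flow routine that runs without supervision should return the stable solution whenever there is one. Its failure should say something about the grid rather than about the initial guess.

Garc\'es \cite{garces} posed the problem of finding exact conditions for such convergence, in master-slave and in island operation, and obtained sufficient conditions from Kantorovich's theorem. The classic iteration can indeed fail on a solvable case. Section VII gives an island with two solutions within $7\%$ of the nominal voltage, where it approaches the unstable one.

An exact theory of solvability is available for voltage sources and constant power terminals. Jeeninga, De Persis and van der Schaft \cite{jeeninga} treat meshed dc grids, and Dvijotham, Mallada and Simpson-Porco \cite{dms} treat radial ac grids with uniform $R/X$. In both cases the power mismatch is convex in the squared voltages, and the solvable injections form a convex set. Newton's method for dc networks with voltage sources was studied further in \cite{liu}. A power-voltage droop, or a constant current load, adds a term that is \emph{concave} in the squared voltage, and the solvable set of an island need not be convex. Taheri and Kekatos \cite{taheri} allow constant current loads, but their guarantees restrict the generation or the demand. Matveev \emph{et al.} \cite{matveev} cover the dc equations considered here and decide solvability from the long-time behavior of a differential equation; we know of no grid-independent bound on the work this requires. For ac microgrids with droop, \cite{sync} fixes the voltage magnitudes, and \cite{quad} replaces the conventional voltage droop by a quadratic law.

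In this paper we show that the lost convexity is only hidden. Consider a band $[v_L,v_H]$ with $v_H<\sqrt3\,v_L$, which includes every band up to $\pm26\%$. For a suitable $\sigma$, the mismatch of node $i$ multiplied by $x_i=\exp(v_i^2/2\sigma^2)$ is a convex function of $x$. This substitution is essentially the only one, and $\sqrt3$ is sharp (Proposition 1). It yields a Newton method that converges inside the band exactly when the band contains a stable or marginally stable solution (Proposition 2). Given a loading margin, the number of iterations is bounded independently of the grid (Proposition 3). An iteration costs the same as a classic one, since only the diagonal of the matrix, the mismatch and the update are modified.

Two tools are borrowed. The monotone behavior of Newton's method for convex maps is classical \cite[Sec.~13.3]{ortega}. Measuring the error against a vector that the Jacobian at the solution maps into the positive orthant is an idea from \cite{ekl}. That work concerns polynomials with non-negative coefficients, so our contraction estimate requires a different argument.

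Section II gives the model and Section III the change of variables. Sections IV and V treat convergence and the number of iterations. Section VI contains a partial result for meshed ac grids. An example, the conclusions and two calculations close the paper.

\section{Grid Model}

\subsection{Master-slave and island operation}

The unknowns are the voltages $v_1,\dots,v_n$. In master-slave operation there are additional nodes with fixed voltage; in island operation there are none. We write $j\sim i$ if a line of conductance $g_{ij}>0$ joins $i$ and $j$, and we ignore lines between masters. At voltage $u$, node $i$ injects the power
\begin{equation*}
p_i(u)=P_i-C_i(u-v_i^{\rm ref})-g_{ii}u^2 .
\end{equation*}
Here $P_i$ has any sign, $C_i\ge0$ is the droop gain and $g_{ii}\geq 0$ is a constant impedance load. A constant current load $I\geq0$ is included by adding $I$ to $C_i$ and $-Iv_i^{\rm ref}$ to $P_i$. The power flow equations are
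\begin{equation}
F_i(v):=\sum_{j\sim i}g_{ij}\,(v_i^2-W_{ij})-p_i(v_i)=0,
\label{eq:F}
\end{equation}
with $W_{ij}=v_iv_j$. In order to cover ac grids as well, we allow
\begin{equation*}
W_{ij}=\sqrt{v_i^2v_j^2-f_{ij}^2},\qquad |f_{ij}|<v_iv_j,
\end{equation*}
where $f_{ij}=-f_{ji}$ are given numbers. The dc case is $f=0$.

\subsection{Lossless ac microgrids}

Consider a balanced ac island with inductive lines of susceptance $g_{ij}$ and real angles satisfying $|\theta_i-\theta_j|<\pi/2$ on each line. Let $p_i$ be the \emph{reactive} injection, so that $C_i$ is the conventional voltage droop and the shunts are inductive. Let the active injection be $P_i^a-C_i^a\Delta\omega$, where $\Delta\omega$ is the frequency deviation and the gains $C_i^a\geq0$ are not all zero. With $f_{ij}=v_iv_j\sin(\theta_i-\theta_j)$, the reactive balance is \eqref{eq:F} and the active balance is
\begin{equation}
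\sum_{j\sim i}g_{ij}f_{ij}=P_i^a-C_i^a\Delta\omega,\qquad
\Delta\omega=\frac{\sum_i P_i^a}{\sum_i C_i^a}.
\label{eq:active}
\end{equation}
On a tree, \eqref{eq:active} determines $f$, as in \cite{dms,sync}. Hence \eqref{eq:F} is also the full coupled power flow of a lossless radial ac island.

\subsection{Operating points}

Fix a band $[v_L,v_H]$ with $0<v_L<v_H$. The matrix
\begin{equation*}
A(v)=DF(v)\diag(v)
\end{equation*}
is symmetric, with entries $-g_{ij}v_i^2v_j^2/W_{ij}$ for $j\sim i$.

\begin{definition}
An \emph{operating point} is a solution of \eqref{eq:F} with all voltages in the band. It is \emph{stable} if $A(v)\succ0$ and \emph{semistable} if $A(v)\succeq0$.
\end{definition}

This is the usual voltage stability \cite{jeeninga,dms}. In the dc case it means that the capacitor dynamics $c_i\dot v_i=-F_i(v)/v_i$ have an asymptotically stable linearization. Semistability also admits the marginal case, such as the point of voltage collapse. We consider the following assumptions.

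\begin{description}
\item[A1] The nodes $1,\dots,n$ form a connected graph, and one of them has $C_i>0$ or is adjacent to a master.
\item[A2] The master voltages and the references $v_i^{\rm ref}$ lie in the band.
\item[A3] $v_H<\sqrt3\,v_L$.
\end{description}

If the graph in A1 has several components, they are treated separately. Vector inequalities are componentwise and $\|\cdot\|$ is the supremum norm.

\section{Change of Variables}

Under A3, fix $\sigma$ and $v_T$ with $\sigma<v_L<v_H<v_T<\sqrt3\,\sigma$. For the band $[0.9,1.1]$ one may take $\sigma=0.8$ and $v_T=1.2$. We use $\sigma$ as the base voltage, which preserves the form of \eqref{eq:F}. Thus
\begin{equation*}
1<v_L<v_H<v_T<\sqrt3,\qquad x_i=\exp(v_i^2/2).
\end{equation*}
Let $x_L,x_H,x_T$ correspond to $v_L,v_H,v_T$. They lie between $1.64$ and $4.49$.

Consider a line with end voltages $u,w>0$. Put $x=\exp(u^2/2)$, $y=\exp(w^2/2)$ and
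\begin{equation*}
T(x,y,f)=x\,(u^2-W),\qquad W=\sqrt{u^2w^2-f^2}.
\end{equation*}
Write $f=uw\sin\theta$ with $|\theta|<\pi/2$, and let $\mu=u\cos\theta$ and $\nu=u\sin\theta$.

\begin{lemma}
Let $(x,y,f)$ move with constant velocity, and put $\alpha=\dot u/u$ and $\beta=\dot w/w$. Then
\begin{align}
\frac{W\,\ddot T}{xu^2w^2}={}&(\dot\theta+\mu\nu\alpha)^2
+\frac{\big((1+w^2)\beta-(1+\mu^2)\alpha\big)^2}{1+w^2}\nonumber\\
&+\Big(1+\frac{2\mu}{w}-\mu^2\Big)\Big(\nu^2+\frac{(\mu-w)^2}{1+w^2}\Big)\alpha^2 .
\label{eq:sos}
\end{align}
\end{lemma}

\begin{proof} See Appendix A. \end{proof}

\begin{lemma}
The set of $(x,f)$ with all voltages in $[1,\sqrt3]$ and $|f_{ij}|<v_iv_j$ is convex. Each function $x_iF_i$ is jointly convex in $(x,f)$ on this set.
\end{lemma}

\begin{proof}
The product $v_iv_j=2\sqrt{\log x_i\log x_j}$ is concave, so the set is convex. We have
\begin{multline}
x_iF_i=\sum_{j\sim i}g_{ij}T(x_i,x_j,f_{ij})+C_ix_iv_i\\
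+g_{ii}x_iv_i^2-(P_i+C_iv_i^{\rm ref})\,x_i .
\label{eq:terms}
\end{multline}
For $0<\mu\le\sqrt3$ and $w\le\sqrt3$,
\begin{equation}
1+2\mu/w-\mu^2\ge(\sqrt3-\mu)(\mu+1/\sqrt3)\ge0,
\label{eq:factor}
\end{equation}
so $T$ is convex by \eqref{eq:sos}. Since $dv/dx=1/(xv)$, the functions $xv$ and $xv^2$ have second derivatives $(1-v^{-2})/(xv)\geq0$ and $2/x$. The last term of \eqref{eq:terms} is linear, whatever the sign of $P_i$.
\end{proof}

The substitution is forced. The next result uses arbitrary units and does not assume A3.

\begin{proposition}[Uniqueness of the change of variables]
Let $\psi$ be of class $C^3$ with $\psi'>0$ on $[v_L,v_H]$. The set
\begin{equation*}
\big\{(\psi(v_1),\dots,\psi(v_n)):\ v\in[v_L,v_H]^n,\ F(v)\le0\big\}
\end{equation*}
is convex for every dc island satisfying A1 and A2 if and only if $\psi(u)$ is an affine function of $\exp(u^2/2\sigma^2)$ for some $\sigma$ with $v_H/\sqrt3\le\sigma\le v_L$. In particular, no such $\psi$ exists if $v_H>\sqrt3\,v_L$.
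\end{proposition}

\begin{proof}
Sufficiency is Lemma 2. For necessity, join a node of voltage $u$, without shunt, to two nodes of voltages $w_1,w_2$ by lines of conductance $1/2$. Give these two nodes a droop, and so much generation that their inequalities hold throughout the band. The remaining inequality is
\begin{equation*}
H:=u+C-a/u-(w_1+w_2)/2\le0,
\end{equation*}
where $C\ge0$ and $a=P+Cv^{\rm ref}\in\mathbb R$ are arbitrary.

Take a point with $H=0$ and voltages interior to the band, and move through it with constant velocity in the coordinates $\psi$. If $\dot H=0$, then $\ddot H\ge0$, since otherwise the tangent plane would contain interior points of the convex set. Each voltage satisfies $\ddot v=-\rho(v)\dot v^2$, where $\rho=\psi''/\psi'$. Taking $\dot u=1$ gives
\begin{equation}
\frac{\rho(w_1)\dot w_1^2+\rho(w_2)\dot w_2^2}{2}\ge\Big(1+\frac a{u^2}\Big)\rho(u)+\frac{2a}{u^3}
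\label{eq:second}
\end{equation}
whenever $H=0$ and $(\dot w_1+\dot w_2)/2=1+a/u^2$. We make three choices.

First, take $C=0$, $w_1=w_2=u-a/u$ and $\dot w_1=\dot w_2$. Then \eqref{eq:second} holds for small $a$ of both signs, with equality at $a=0$. The derivatives of the two sides at $a=0$ must agree, which gives $(\rho/u)'=-2/u^3$. Hence $\rho=1/u+\kappa u$ for a constant $\kappa$.

Second, take $a=0$, $w_1=w_2=u+C$ and $\dot w_1=\dot w_2=1$. Then $\rho$ is non-decreasing, so $\kappa=1/\sigma^2$ with $0<\sigma\le v_L$. Integrating, $\psi'$ is a multiple of $u\exp(u^2/2\sigma^2)$.

Third, take $a=C=0$, $w_1+w_2=2u$ and $\dot w_j$ proportional to $1/\rho(w_j)$. Then \eqref{eq:second} reads $1/\rho(w_1)+1/\rho(w_2)\le2/\rho(u)$, so $1/\rho$ is concave. Since $(1/\rho)''=2\kappa u(\kappa u^2-3)/(1+\kappa u^2)^3$, we obtain $v_H\le\sqrt3\,\sigma$.
\end{proof}

\section{Newton Method}

We use the following classic consequences of the Perron--Frobenius theorem \cite{berman}.

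\begin{theorem}
Let $M$ be symmetric and irreducible, with non-positive off-diagonal entries. Its smallest eigenvalue is simple and has a positive eigenvector. Moreover:
\begin{enumerate}
\item[(a)] if $M\succ0$, then $M^{-1}\ge0$ entrywise;
\item[(b)] if $z\ge0$, $Mz\ge0$ and $Mz\ne0$, then $M\succ0$;
\item[(c)] if $M\succeq0$, $z\ge0$, $z\neq0$ and $Mz\le0$, then $Mz=0$ and $z>0$.
\end{enumerate}
\end{theorem}

The iteration must start with a non-negative mismatch. To arrange this, we curtail the generators above the band. Fix an integer $q\ge2$ and define
\begin{gather*}
b_i=\max\{p_i(v_T),0\},\quad
\gamma(t)=x_T\Big(\frac{\max\{t-x_H,0\}}{x_T-x_H}\Big)^{q},\\
G_i(x)=x_iF_i(v)+b_i\gamma(x_i).
\end{gather*}
By A2, $b_i\le|P_i|$. The added term vanishes in the band, so it does not alter the operating points. By Lemma 2, each $G_i$ is convex on
\begin{equation*}
\Omega=\{x:\ x_L\le x_i\le x_T,\ |f_{ij}|<v_iv_j\}.
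\end{equation*}
The Jacobian of $G$ is $J(x)=\diag(x_i)\,M(x)\diag(x_iv_i^2)^{-1}$, where
\begin{equation*}
M(x)=A(v)+\diag\big(v_i^2\,(F_i(v)+b_i\gamma'(x_i))\big).
\end{equation*}
By A1, Theorem 1 applies to $M$. Since the scalings are positive, we may use (a)--(c) with $J^{-1}$ and $Jz$ in place of $M^{-1}$ and $Mz$.

The method starts from the flat profile $x^0=(x_T,\dots,x_T)$ and applies
\begin{equation}
x^{k+1}=x^k-J(x^k)^{-1}G(x^k).
\label{eq:newton}
\end{equation}
It \emph{halts} if $x^k\notin\Omega$, or if $G(x^k)\ne0$ and $M(x^k)$ is not positive definite. If $x^k\in\Omega$ and $G(x^k)=0$, we set $x^{k+1}=x^k$. One Cholesky factorization of $M$ performs both the test and the step. Let
\begin{equation*}
\mathcal S=\{x\in\Omega:\ G(x)\le0\}.
\end{equation*}
This convex set contains every operating point.

\begin{proposition}[Exact condition for convergence]
Assume A1 to A3.
\begin{enumerate}
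\item[(i)] If $\mathcal S$ is empty, the method halts after finitely many steps. Otherwise it never halts, and $x^k$ decreases to the greatest element $\hat x$ of $\mathcal S$, which satisfies $G(\hat x)=0$.
\item[(ii)] The method converges to a point with all voltages in the band if and only if a semistable operating point exists.
\item[(iii)] In that case the semistable operating point is unique, it is the limit, and it dominates every other operating point. If it is stable, the convergence is quadratic.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $x^0\notin\Omega$, then $\Omega$ is empty and the method halts at once. Otherwise the line terms are non-negative at $x^0$, by A2, and $\gamma(x_T)=x_T$. Hence $G(x^0)\ge0$. As long as the method runs, convexity gives
\begin{equation*}
G(x^{k+1})\ge G(x^k)+J(x^k)(x^{k+1}-x^k)=0,
\end{equation*}
and Theorem 1(a) gives $x^{k+1}\le x^k$.

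Suppose that $y\in\mathcal S$ and $y\le x^k$, which holds for $k=0$. Then $x^k\in\Omega$ and
\begin{equation*}
J(x^k)(x^k-y)\ge G(x^k)-G(y)\ge G(x^k)\ge0 .
\end{equation*}
If $G(x^k)\ne0$, Theorem 1(b) shows that $M(x^k)\succ0$. Moreover $J(x^k)(x^{k+1}-y)\ge-G(y)\ge0$, so $y\le x^{k+1}$. If $G(x^k)=0$, this last inequality is trivial. Thus the method never halts and stays above every element of $\mathcal S$.

Conversely, suppose that the method never halts. Then $x^k$ decreases to some $\hat x$. If $G(x^k)=0$ for some $k$, then $\hat x=x^k\in\mathcal S$. Otherwise every $M(x^k)$ is positive definite. Its $i$th diagonal entry is $-\sum_{j\sim i}g_{ij}v_i^2v_j^2/W_{ij}$ plus a bounded quantity, so each $W_{ij}$ stays away from zero. Hence $\hat x\in\Omega$ and $G(\hat x)=\lim J(x^k)(x^k-x^{k+1})=0$. In both cases $\mathcal S$ is non-empty, and $\hat x$ is its greatest element.

(ii) and (iii) At an operating point, $M=A$. If the voltages of $\hat x$ are in the band, then $\hat x$ is an operating point. If $M(\hat x)$ had a negative eigenvalue, Theorem 1 would give $z>0$ with $J(\hat x)z<0$. Then $\hat x+tz\in\mathcal S$ for small $t>0$, contradicting (i). So $\hat x$ is semistable.

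Now let $x^*$ be any semistable operating point and put $z=\hat x-x^*\ge0$. By convexity, $J(x^*)z\le G(\hat x)-G(x^*)=0$. If $z\ne0$, Theorem 1(c) gives $z>0$ and $J(x^*)z=0$. Each $G_i$ is then affine on the segment from $x^*$ to $\hat x$, and so is each of its convex terms. This is impossible at the node provided by A1. Indeed, $C_ix_iv_i$ is strictly convex if $C_i>0$, while for a line to a master we have $\beta=0$ and $\alpha\neq0$, so \eqref{eq:sos} is positive. Hence $x^*=\hat x$.

Finally, $J$ is Lipschitz near a stable $x^*$ and non-singular at it, so the convergence is quadratic \cite[Sec.~10.2]{ortega}.
\end{proof}

\begin{remark}
Each outcome is informative. A halt proves that there is no operating point at all. A limit with a voltage above $v_H$ proves that there is no semistable one. No bound on the powers, resistances or droop gains is required.
\end{remark}

\section{Number of Iterations}

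\begin{definition}
The grid has \emph{margin} $\eta\in(0,1]$ if it has an operating point after each $P_i$ is replaced by $P_i-\eta|P_i|$ and $f$ is replaced by $(1+\eta)f$.
\end{definition}

Throughout this section we add one assumption.
\begin{description}
\item[A4] The grid has margin $\eta$ and a semistable operating point $v^*$ with $|f_{ij}|\le\frac{\sqrt3}{2}v_i^*v_j^*$ on every line.
\end{description}
The last condition limits the ac line angles to $60^\circ$ and is automatic in dc grids. We write $J^*=J(x^*)$.

\begin{lemma}
There is a vector $d$ with $1\le d_i\le180/\eta$ and $(J^*d)_i\ge|P_i|$ for all $i$.
\end{lemma}

\begin{proof}
Let $\ell_i=|P_i|+\sum_{j\sim i}g_{ij}f_{ij}^2$. At $v=v^*$, the $i$th row sum of $A$ is at least
\begin{multline*}
2\sum_{j\sim i}g_{ij}\Big(v_i^2-W_{ij}-\frac{f_{ij}^2}{W_{ij}}\Big)+C_iv_i+2g_{ii}v_i^2\\
=2P_i+C_i(2v_i^{\rm ref}-v_i)-2\sum_{j\sim i}g_{ij}\frac{f_{ij}^2}{W_{ij}}\ge-4\ell_i .
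\end{multline*}
Here we used \eqref{eq:F}, $2v_i^{\rm ref}>v_i$ and $W_{ij}\ge1/2$. Thus $d_i^0=x_i^*(v_i^*)^2$ satisfies $J^*d^0\ge-18\ell$ and $1\le d_i^0\le14$.

Let $\tilde v$ be the operating point of the stressed grid in Definition 2. At $\tilde v$, replacing $f$ by $(1+\eta)f$ lowers $W_{ij}$ by at least $\eta f_{ij}^2/3$, because $W_{ij}\le3$. Hence $G(\tilde x)\le-\eta\ell/3$. Proposition 2 gives $\tilde x\le x^*$, and convexity gives $J^*(x^*-\tilde x)\ge\eta\ell/3$. Take $d=d^0+57(x^*-\tilde x)/\eta$, and note that $x_i^*-\tilde x_i\le2.85$.
\end{proof}

For $x^*\le x\le x^0$, put $e=x-x^*$ and $J=J(x)$. Define the two Taylor remainders
\begin{equation*}
R^0=G(x)-J^*e\geq0,\qquad R^1=Je-G(x)\geq0 .
\end{equation*}
Also put $a_{ij}=-J_{ij}>0$ and $a^*_{ij}=-J^*_{ij}>0$. Sums containing these coefficients run over the neighbors $j$ of $i$ that are not masters.

\begin{lemma}
There is a constant $c_1\geq1$, depending only on $v_L,v_H,v_T$, such that for every $i$
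\begin{multline*}
R_i^1+\sum_je_j\frac{(a_{ij}-a_{ij}^*)^2}{a_{ij}}\\
\le c_1q\big(\eta^{-1/(q-1)}R_i^0+\eta|P_i|e_i\big).
\end{multline*}
If $b=0$, the right side can be replaced by $c_1R_i^0$.
\end{lemma}

\begin{proof} See Appendix B. \end{proof}

\begin{proposition}[Rate independent of the grid]
Under A1 to A4, the voltages $v^k$ given by \eqref{eq:newton} satisfy
\begin{equation*}
\|v^k-v^*\|\le\frac{540}{\eta}\Big(1-\frac1K\Big)^k,\qquad K=c\,q\,\eta^{-1/(q-1)},
\end{equation*}
where $c=181c_1$ depends only on $v_L,v_H,v_T$. If $b=0$, the bound holds with $K=c$.
\end{proposition}

\begin{proof}
Let $x=x^k\neq x^*$, and suppose that $e\le z$, where $z$ is a positive multiple of $d$. We show that the next error is at most $(1-1/K)z$. Put
\begin{equation*}
s_i=e_i/z_i\in[0,1],\qquad \xi_i=s_i^Kz_i=s_i^{K-1}e_i .
\end{equation*}
We claim that
\begin{equation}
J\xi\le K\,G(x).
\label{eq:barrier}
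\end{equation}
If $s_i=0$, then $(J\xi)_i\le0\le KG_i(x)$. If $s_i>0$, put $r_j=s_j/s_i$. Then
\begin{align*}
s_i^{1-K}(J\xi)_i&=(Je)_i-\sum_ja_{ij}e_j(r_j^{K-1}-1),\\
s_i(J^*z)_i&=(J^*e)_i-\sum_ja_{ij}^*(s_iz_j-e_j).
\end{align*}
Since $Je=G(x)+R^1$ and $G(x)=J^*e+R^0$, it follows that
\begin{multline}
KG_i(x)-s_i^{1-K}(J\xi)_i\\
=(K-1)\big(R_i^0+s_i(J^*z)_i\big)-R_i^1+\sum_jE_j,
\label{eq:identity}
\end{multline}
where
\begin{equation*}
E_j=a_{ij}e_j(r_j^{K-1}-1)+(K-1)a_{ij}^*(s_iz_j-e_j).
\end{equation*}
If $e_j=0$, then $E_j\ge0$. Otherwise $s_iz_j=e_j/r_j$. Put $t=r_j^{K-1}$, so that $(K-1)(1/r_j-1)\ge-\log t$. Minimizing over $t>0$ gives
\begin{align*}
E_j/e_j&\ge a_{ij}(t-1)-a_{ij}^*\log t\\
&\ge a_{ij}^*-a_{ij}-a_{ij}^*\log\frac{a_{ij}^*}{a_{ij}}
\ge-\frac{(a_{ij}-a_{ij}^*)^2}{a_{ij}} .
\end{align*}
By Lemma 3,
\begin{equation*}
s_i(J^*z)_i=e_i(J^*d)_i/d_i\ge\eta|P_i|e_i/180 .
\end{equation*}
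By Lemma 4 and the choice of $K$, the right side of \eqref{eq:identity} is therefore non-negative. Hence $(J\xi)_i\le Ks_i^{K-1}G_i(x)\le KG_i(x)$, which proves \eqref{eq:barrier}.

Since $J^{-1}\ge0$, the Newton step satisfies $J^{-1}G(x)\ge\xi/K$. Consequently
\begin{equation*}
0\le x_i^{k+1}-x_i^*\le(s_i-s_i^K/K)\,z_i\le(1-1/K)\,z_i .
\end{equation*}
Initially $x^0-x^*\le3d$, so $x^k-x^*\le3(1-1/K)^kd$ for all $k$. The result follows from $d_i\le180/\eta$ and $dv/dx<1$.
\end{proof}

\begin{corollary}
Assume A1 to A4, let $0<\varepsilon\le1$, and take $q=1+\lceil\log_2(2/\eta)\rceil$. Then $\|v^k-v^*\|\le\varepsilon$ after
\begin{equation*}
O\Big(\log\frac2\eta\;\log\frac{2}{\eta\varepsilon}\Big)
\end{equation*}
iterations. The implied constant depends only on $v_L,v_H,v_T$. The first factor can be dropped if no node injects power at voltage $v_T$.
\end{corollary}

\begin{proof}
For this $q$ we have $\eta^{-1/(q-1)}\le2$. The last case is $b=0$.
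\end{proof}

\begin{remark}
The bound does not involve the number of nodes, the topology, the conductances or the droop gains. If $b=0$, the proof only needs $d>0$ and $J^*d\ge0$, which Theorem 1 provides without any margin. The ratio $1-1/c$ then persists at the point of voltage collapse, with a prefactor that depends on the grid.
\end{remark}

\section{Meshed AC Microgrids}

In a meshed lossless ac island, \eqref{eq:active} leaves the loop flows free, so $f$ is an unknown. Call a solution $(v,\theta)$ \emph{strongly stable} if $A(v)\succ0$, where $A$ is computed with $f$ held fixed. This is the matrix condition of Dvijotham, Low and Chertkov \cite{dlc}, with the droop and shunt terms added. On a meshed grid it can be more restrictive than stability, so the next result is only partial.

\begin{proposition}
Under A1 to A3, a lossless ac island as in Section II-B, of any topology, has at most one strongly stable solution with $v_L<v_i\le v_H$ for all $i$, up to a common shift of the angles. Its flows $f$ maximize the strictly concave function $\Psi$ defined below over a convex set.
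\end{proposition}

\begin{proof}
Let $\mathcal F$ be the set of $f$ for which some $x\in\Omega$ with all $x_i>x_L$ has $G(x)<0$. It is open, and convex by Lemma 2. For $f\in\mathcal F$, let $\hat x(f)$ be given by Proposition 2(i). Joint convexity makes each component of $\hat x(f)$ concave, hence continuous. Also $J(\hat x)(\hat x-x)\ge-G(x)>0$, so $M(\hat x)\succ0$. By the implicit function theorem, $\hat x(f)$ is of class $C^1$.

Let $\vartheta_{ij}=\arcsin\big(f_{ij}/(v_iv_j)\big)$, and let $\bar p_i=p_i-b_i\gamma(x_i)/x_i$, regarded as a function of $v_i$. Define
\begin{multline*}
\Phi(v,f)=\sum_{\rm lines}g_{ij}\Big(\frac{v_i^2+v_j^2}{2}-W_{ij}-f_{ij}\vartheta_{ij}\Big)\\
-\sum_i\int_1^{v_i}\frac{\bar p_i(u)}{u}\,du .
\end{multline*}
Then $\partial\Phi/\partial\log v_i=G_i/x_i$ and $\partial\Phi/\partial f_{ij}=-g_{ij}\vartheta_{ij}$. At a zero of $G$, the Hessian of $\Phi$ in $\log v$ is $M$. Therefore $\Psi(f)=\Phi(\hat v(f),f)$ has gradient $(-g_{ij}\vartheta_{ij})$ and Hessian
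\begin{equation*}
-\diag(g_{ij}/W_{ij})-B^{\top}M^{-1}B\prec0,
\end{equation*}
where $B$ is the matrix of mixed derivatives of $\Phi$ in $\log v$ and $f$.

Now take a solution as in the statement. For small $t>0$, the point $x-tJ^{-1}(1,\dots,1)^\top$ shows that $f\in\mathcal F$. Proposition 2 gives $x=\hat x(f)$. Since $\vartheta_{ij}=\theta_i-\theta_j$, the gradient of $\Psi$ is orthogonal to every variation of $f$ that preserves \eqref{eq:active}. Hence $f$ is the unique maximizer of $\Psi$ on the convex subset of $\mathcal F$ defined by \eqref{eq:active}. It determines $v$ and all angle differences.
\end{proof}

\section{Numerical Example}

The following dc island can be checked by hand, and no proof above depends on it. Two nodes are joined by a line with $g_{12}=25$, and the band is $[0.9,1.1]$ in the usual per-unit base. Node 2 is a constant power load $L$. Node 1 has a weak droop, $C_1=0.08$ and $v_1^{\rm ref}=1$. If $I$ is the line current, then $v_2=L/I$, $v_1=L/I+I/25$ and
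\begin{equation}
P_1+0.08=(I+0.08)\,(L/I+I/25).
\label{eq:example}
\end{equation}

A positive solution exists if and only if $P_1+0.08$ is at least the minimum of the right side over $I>0$. This is a minimum of affine functions of $L$, and the minimizer varies with $L$, so it is strictly concave. For $L$ near $1$ the corresponding voltages are near $(1.053,1.013)$. Thus the solvable pairs $(L,P_1)$ do not form a convex set, even within the band. The hidden convexity of Lemma 2 concerns the voltages and flows for fixed $P$.

For $L=1$ and $P_1=1.0432$, equation \eqref{eq:example} becomes $(I-1)(I^2+1.08I-2)=0$. There is an unstable operating point $(1.04,1)$ and a stable one near $(1.0659,1.0269)$. Table I shows the classic iteration of \cite{garces}, that is, Newton's method in $v$ for the current mismatches, started at $1$ pu. It approaches the unstable point. By Proposition 2, iteration \eqref{eq:newton} converges quadratically to the stable one.

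\begin{table}[tb]
\centering
\caption{Classic Newton iteration for the two-node island}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$k$ & 0 & 1 & 2 & 3 & 4\\
\hline\hline
$v_1$ & 1 & 1.0188 & 1.0330 & 1.0387 & 1.0399\\
$v_2$ & 1 & 0.9779 & 0.9927 & 0.9987 & 0.9999\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

On a voltage band of ratio below $\sqrt3$, the power flow of a dc microgrid with linear droop becomes convex after an essentially unique change of variables. The resulting Newton method has a necessary and sufficient condition for convergence inside the band, namely the existence of a semistable operating point. Given a loading margin, its number of iterations is bounded independently of the grid. The same holds for the lossless radial ac model of Section II-B, with line angles of at most $60^\circ$ for the iteration bound.

The constant $c$ was not evaluated. Deadbands, saturation and lossy ac lines are outside the model. For meshed ac grids we obtained uniqueness and a concave characterization of strongly stable solutions, but no convergence theorem.

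\appendix

\subsection{Proof of Lemma 1}

We have $\dot x=xu^2\alpha$. From $\ddot x=\ddot y=0$ we get
\begin{equation*}
\dot\alpha=-(2+u^2)\alpha^2,\qquad\dot\beta=-(2+w^2)\beta^2 .
\end{equation*}
The pair $(W,f)$ has polar coordinates $(uw,\theta)$. Hence $\dot W=W(\alpha+\beta)-f\dot\theta$ and $\dot W^2+\dot f^2=u^2w^2((\alpha+\beta)^2+\dot\theta^2)$. Differentiating $W^2+f^2=u^2w^2$ twice, with $\ddot f=0$, gives
\begin{equation*}
-W\ddot W=u^2w^2\big((1+u^2)\alpha^2-2\alpha\beta+(1+w^2)\beta^2+\dot\theta^2\big).
\end{equation*}
Since $xu^2=2x\log x$,
\begin{equation*}
\ddot T=2xu^4\alpha^2-2xu^2\alpha\dot W-x\ddot W .
\end{equation*}
Substituting $W=\mu w$ and $f=\nu w$ yields
\begin{align*}
\frac{W\,\ddot T}{xu^2w^2}={}&\dot\theta^2+2\mu\nu\alpha\dot\theta+(1+w^2)\beta^2-2(1+\mu^2)\alpha\beta\\
&+(1+u^2+2u^2\mu/w-2\mu^2)\,\alpha^2 .
\end{align*}
Complete the squares in $\dot\theta$ and $\beta$, and use $u^2=\mu^2+\nu^2$. The remaining coefficient of $\alpha^2$ is $\nu^2(1+2\mu/w-\mu^2)+N/(1+w^2)$, where
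\begin{align*}
N&=(1+w^2)(1-\mu^2+2\mu^3/w)-(1+\mu^2)^2\\
&=(w^3-3\mu^2w+2\mu^3)/w-\mu^2(\mu-w)^2\\
&=(\mu-w)^2(1+2\mu/w-\mu^2).
\end{align*}
This is \eqref{eq:sos}. \qed

\subsection{Proof of Lemma 4}

All implied constants depend only on $v_L,v_H,v_T$, and $X\asymp Y$ means $X=O(Y)$ and $Y=O(X)$. The remainders are sums of non-negative contributions, one from each convex term of $G_i$. If $\varphi(t)$ is such a term evaluated at $x^*+te$, its contributions are
\begin{equation*}
R^0[\varphi]=\int_0^1(1-t)\varphi''\,dt,\qquad R^1[\varphi]=\int_0^1t\,\varphi''\,dt .
\end{equation*}
It suffices to treat the terms separately. The linear term contributes nothing.

\emph{Lines.} Let $\varphi$ be $T(x_i,x_j,f)$ along the segment, with $f=f_{ij}$, and with $e_j=0$ if $j$ is a master. By A4 and $e\ge0$, we have $u,w\in[v_L,v_T]$ and $|\theta|\le\pi/3$ throughout. Put $\lambda=\sqrt{(x-y)^2+f^2}$, where $x,y$ are the current values of $x_i,x_j$. We estimate the three terms of \eqref{eq:sos}, using $\alpha=e_i/(xu^2)$ and $\beta=e_j/(yw^2)$.

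Since $\nu=f/w$ and $u-\mu=O(f^2)$, we have $\nu^2+(\mu-w)^2\asymp\lambda^2$. By \eqref{eq:factor} and $\mu\le v_T<\sqrt3$, the third term is $\asymp\lambda^2e_i^2$. The second term is $\asymp(e_j-\chi e_i)^2$, where
\begin{equation*}
\chi=\frac{(1+\mu^2)\,yw^2}{(1+w^2)\,xu^2}=1+O(\lambda).
\end{equation*}
Since $\dot f=0$, we have $\dot\theta=-(\alpha+\beta)\tan\theta$, so the first term is $O(f^2(e_i^2+e_j^2))$. Together these estimates give
\begin{equation}
\varphi''(t)\asymp(e_i-e_j)^2+\big((x-y)^2+f^2\big)e_i^2 .
\label{eq:compare}
\end{equation}
The right side is a sum of squares of affine functions of $t$. An affine function $l$ with end values $l_0,l_1$ satisfies
\begin{equation*}
\int_0^1\big(5(1-t)-1\big)\,l^2\,dt=\frac{11l_0^2+6l_0l_1+l_1^2}{12}\ge0 .
\end{equation*}
Therefore \eqref{eq:compare} implies
\begin{equation}
R^1[\varphi]\le\int_0^1\varphi''\,dt=O(R^0[\varphi]).
\label{eq:doubling}
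\end{equation}

Next, let $j$ not be a master. Then $a_{ij}/g_{ij}$ is the value at $t=1$ of $-\partial T/\partial y=xu^2/(yW)\asymp1$, and $a^*_{ij}/g_{ij}$ is its value at $t=0$. The Hessian of $T$ in $(x,y)$ is positive semidefinite and bounded. By the Cauchy--Schwarz inequality,
\begin{equation*}
\Big(\frac{d}{dt}\frac{\partial T}{\partial y}\Big)^2\le\frac{\partial^2T}{\partial y^2}\,\varphi''=O(\varphi'').
\end{equation*}
Integrating, and using $e_j\le3$ and \eqref{eq:doubling}, we obtain
\begin{equation*}
e_j(a_{ij}-a_{ij}^*)^2/a_{ij}=O(g_{ij}R^0[\varphi]).
\end{equation*}

\emph{Droop and shunt.} The second derivatives of $xv$ and $xv^2$ are $\asymp1$, because $v_L>1$. Hence \eqref{eq:doubling} holds for these terms too. This proves the case $b=0$.

\emph{Curtailment.} Let $\varphi(t)=b_i\gamma(x_i^*+te_i)$ and
\begin{equation*}
\delta=\frac{\max\{x_i^*+e_i-x_H,0\}}{x_T-x_H} .
\end{equation*}
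Since $x_i^*\le x_H$, we have $\varphi(0)=\varphi'(0)=0$. Thus $R^0[\varphi]=b_ix_T\delta^q$ and $R^1[\varphi]\le\varphi'(1)=O(qb_i\delta^{q-1}e_i)$. If $\delta^{q-1}\ge\eta$, this is $O(q\eta^{-1/(q-1)}R^0[\varphi])$. Otherwise it is $O(q\eta|P_i|e_i)$, because $b_i\le|P_i|$. Adding the contributions completes the proof. \qed

\end{document}
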